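\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newenvironment{proof}{\noindent{\em Proof:\/}}{\hfill$\Box$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}

\title{Exact Parameter Conditions for Distributed Nash Equilibrium Seeking in Monotone Generalized Games by the Regularized Penalty Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularized penalty method of Sun and Hu seeks the least-norm variational equilibrium of a monotone game with shared constraints. Its parameters are a speed $\varsigma$, a step size $\gamma$, a regularization weight $\delta$, a penalty weight $\eps$ and a consensus gain $w$. For slowly varying parameters, we prove convergence whenever $\int\varsigma\gamma\delta\,dt=\infty$, $\delta\eps\to\infty$ and $\varsigma\gamma\eps/(w\delta)\to0$. The step size only has to be bounded, no Lipschitz constant has to be known, the constraints may be nonlinear, and the graph may be directed and switching. For a class of parameters that includes power laws, the three conditions are also necessary, even with affine constraints and a fixed complete graph.
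\end{abstract}

\section{Introduction}

In a networked game, the cost of a player often depends on actions that it cannot observe. Distributed Nash equilibrium seeking deals with this by letting the players estimate those actions through their neighbors \cite{Ye}. The problem is harder when the game is merely monotone and the players share constraints. Gradient play may then oscillate, and there may be many equilibria.

Operator splitting methods for such games exchange multipliers \cite{Yi,Benenati}. Without shared constraints, convergence rates under partial-decision information were obtained in \cite{TN}. Two recent methods treat nonlinear shared constraints without multipliers. The one in \cite{TLB} is distributed but needs strong monotonicity; monotone games and time-varying directed graphs are left open there. The one in \cite{TH} finds the least-norm equilibrium of a monotone game, but uses full-decision information. Centralized methods that combine regularization and penalization in Hilbert spaces were studied in \cite{QS,QSP,QSP2}. In \cite{QS,QSP2}, the product of the step size and the penalty weight must stay below a problem-dependent constant.

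The closest work is that of Sun and Hu \cite{SH}, who introduced the algorithms studied here. For affine constraints and a fixed undirected graph, their Theorems 1 and 2 give sufficient conditions for convergence to the least-norm variational equilibrium. These conditions involve Lipschitz constants that depend on the initial state, and they force
\begin{equation}
\gamma=O(\delta/\eps^2),\qquad \delta^2\eps\to\infty,\qquad \varsigma\eps^2=O(w). \label{old}
\end{equation}

We leave the algorithms unchanged and show that the right conditions are
\begin{align}
&\textstyle\int_0^\infty\varsigma\gamma\delta\,dt=\infty, \tag{C1}\label{C1}\\
&\delta\eps\to\infty, \tag{C2}\label{C2}\\
&\varsigma\gamma\eps/(w\delta)\to0. \tag{C3}\label{C3}
\end{align}
There are two contributions.

(a) \emph{Sufficiency.} For slowly varying parameters, \eqref{C1}--\eqref{C3} imply convergence under partial-decision information, with convex constraints and switching digraphs. This contains Theorems 1 and 2 of \cite{SH} and removes all three restrictions in \eqref{old}. In particular, $\gamma$ may be any positive constant, although the Lipschitz constant of the penalized gradient tends to infinity.

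(b) \emph{Necessity.} For regular parameters, the failure of any one condition makes the algorithm fail in some game. The main example is a three-player game in which the estimation lag sustains an oscillation when \eqref{C3} fails. For power laws, this gives the exact set of admissible exponents.

Several ingredients are known. Conditions like \eqref{C2} are classical for regularized penalty approximations of convex programs \cite{Vasilev}. We use the gap function of Fukushima \cite{Fukushima}, which is a standard Lyapunov function for autonomous projection dynamics \cite{Gao,Xia}. As for Tikhonov flows \cite{CPS,BN}, we first show that a residual vanishes and then identify the limit; our slow variation condition on $\delta$ is that of \cite{BN}. The new step in (a) is to evaluate the gap function at a low-pass filtered penalty force. This keeps the growing Lipschitz constant out of the estimates.

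Section \ref{S2} collects preliminaries and Section \ref{S3} states the problem. Section \ref{S4} gives the theorems and proves sufficiency. Section \ref{S5} constructs the examples that prove necessity.

\section{Notations and Preliminaries}\label{S2}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm and $\Pj_\Omega$ for the projection onto a closed convex set $\Omega$. The projection is nonexpansive, and $\ip{a-\Pj_\Omega[a]}{y-\Pj_\Omega[a]}\le0$ for $y\in\Omega$. The function $\frac12\dist^2(a,\Omega)$ has gradient $a-\Pj_\Omega[a]$. Componentwise, $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. Positive constants $c,C$ may change from line to line. Relations involving derivatives hold almost everywhere.

\subsection{Preliminaries}

The first lemma follows from variation of constants.

\begin{lemma}\label{comp}
Let $V\ge0$ be locally absolutely continuous and $V'\le-c\delta V+b\delta+\phi$, where $b\ge0$ is constant, $\delta>0$, $\int^\infty\delta=\infty$ and $\phi$ is integrable. Then $\limsup V\le b/c$.
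\end{lemma}

Consider a digraph on $\mathcal V=\{1,\dots,N\}$ with piecewise continuous weights $a_{ik}(t)\in[0,\bar a]$, where $a_{ik}>0$ means that $i$ receives from $k$. Given a gain $w>0$, let $\tau(t)=\int_0^tw$. The graph is \emph{jointly strongly connected} if there are $T>0$ and $a_0\in(0,1]$ such that, on every interval $I$ with $\int_Iw=T$, the edges $(k,i)$ with $\int_Iwa_{ik}\ge a_0$ form a strongly connected digraph. A fixed strongly connected graph has this property for every $w$. The next lemma is standard \cite{Moreau}.

\begin{lemma}\label{cons}
Let the graph be jointly strongly connected. Suppose that $u_j\equiv0$ and $\dot u_i=-w\sum_ka_{ik}(u_i-u_k)$ for $i\ne j$. There are $C,c_1>0$ such that $|u(t)|\le C\exp(-2c_1(\tau(t)-\tau(t_0)))|u(t_0)|$ for all $t\ge t_0$.
\end{lemma}

\begin{proof}
The transition matrices are nonnegative with row sums at most one. It therefore suffices to consider $u_i(t_0)=1$ for $i\ne j$. Put $b_i=(1-u_i)\exp(N\bar a(\tau-\tau(t_0)))$. Then $b_j\ge1$, and $db_i/d\tau\ge\sum_ka_{ik}b_k\ge0$ for $i\ne j$. By induction, after $r\le N-1$ intervals of $\tau$-length $T$, at least $r+1$ vertices have $b_i\ge a_0^r$. Thus the maximum norm contracts by a fixed factor over any $N-1$ consecutive intervals.
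\end{proof}

\section{Problem Formulation}\label{S3}

Player $i\in\mathcal V$ chooses $x_i\in\R^{m_i}$ and faces the problem
\begin{equation}
\min_{x_i\in\Omega_i}f_i(x_i,x_{-i})\quad\text{subject to}\quad g(x)\le0, \label{game}
\end{equation}
where $x=[x_i]_{i\in\mathcal V}\in\R^m$ and $g:\R^m\to\R^n$. Let $\Omega=\prod_i\Omega_i$, $Q=\{x\in\Omega:g(x)\le0\}$ and $F=[\nabla_{x_i}f_i]_{i\in\mathcal V}$.

\begin{assumption}\label{A1}
Each $f_i$ is convex and differentiable in $x_i$, and $F$ is locally Lipschitz on $\R^m$.
\end{assumption}

\begin{assumption}\label{A2}
$\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in\Omega$.
\end{assumption}

\begin{assumption}\label{A3}
Each $\Omega_i$ is compact and convex. Each $g_k$ is convex with a locally Lipschitz gradient. Some $\bar x\in\Omega$ satisfies $g_k(\bar x)<0$ for all $k$.
\end{assumption}

\begin{assumption}\label{A4}
The communication graph is jointly strongly connected.
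\end{assumption}

Each of these follows from the assumption with the same number in \cite{SH}.

\section{Distributed Algorithm for Monotone Games}\label{S4}

We first study projected dynamics driven by an inexact gradient. The full-decision and partial-decision algorithms are then treated as special cases.

\subsection{Variational Inequality and Parameters}

A variational equilibrium is a point $x\in Q$ with $\ip{F(x)}{y-x}\ge0$ for all $y\in Q$. Such points are Nash equilibria of \eqref{game}. Since $F$ is continuous and monotone on the compact convex set $Q$, they form a nonempty compact convex set $\mathcal S$ \cite[Secs.~2.2--2.3]{FP}. Its least-norm element $x^*$ satisfies
\begin{equation}
\ip{x^*}{y-x^*}\ge0,\qquad y\in\mathcal S. \label{least}
\end{equation}
Let $c_2=\min_k|g_k(\bar x)|$. Moving $z\in\Omega$ towards $\bar x$ by the fraction $|g(z)^+|/(c_2+|g(z)^+|)$ gives a point of $Q$. Hence
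\begin{equation}
\dist(z,Q)\le C|g(z)^+|,\qquad z\in\Omega. \label{eb}
\end{equation}

As in \cite{SH}, define
\[
P(x)=|g(x)^+|^2,\qquad \Phi(x)=F(x)+\delta(t)x+\eps(t)\nabla P(x).
\]
The parameters $\varsigma,\gamma,\delta,\eps,w$ are positive $C^1$ functions of $t\ge0$. We mostly use the time variable
\[
s=\int_0^t\varsigma\gamma .
\]
A dot denotes $d/dt$ and a prime denotes $d/ds$.

\begin{assumption}\label{A5}
(a) $\delta\to0$, $\eps\to\infty$ and $\Gamma:=\sup\gamma<\infty$. (b) $\delta'/\delta\to0$ and $\eps'/\eps\to0$. (c) Either $\gamma'\to0$ or $\gamma/\delta\to0$.
\end{assumption}

Parts (a) and (b) imply that $s\to\infty$ as $t\to\infty$, and that $\eps/\delta=\exp(o(s))$. Condition \eqref{C1} reads $\int\delta\,ds=\infty$.

\subsection{Regularized Penalty Dynamics with an Inexact Gradient}

In this subsection, Assumptions \ref{A1}--\ref{A3} and \ref{A5} hold, $\Psi$ is a continuous function of time, and
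\begin{equation}
\dot x=\varsigma\,(\Pj_\Omega[x-\gamma\Psi]-x). \label{inexact}
\end{equation}
The initial state may lie outside $\Omega$, so we write
\[
x=z+\chi,\qquad \chi(t)=\exp\Big(-\int_0^t\varsigma\Big)\,(x(0)-\Pj_\Omega[x(0)]).
\]
Then $\dot z=\varsigma(\Pj_\Omega[x-\gamma\Psi]-z)$ and $z(0)\in\Omega$. Thus $z$ stays in $\Omega$ and $x$ is bounded. By nonexpansiveness,
\begin{equation}
z'=v+\eta,\qquad v:=\frac{\Pj_\Omega[z-\gamma\Psi]-z}{\gamma},\qquad |v|\le|\Psi|,\qquad |\eta|\le\frac{|\chi|}{\gamma}=|\chi'|. \label{zdyn}
\end{equation}
Since $\int_s^\infty|\chi'|=|\chi(s)|\le C\exp(-s/\Gamma)$, we have
\begin{equation}
\frac\eps\delta|\chi|\to0,\qquad \int_0^\infty\frac\eps\delta|\chi'|\,ds<\infty. \label{chi}
\end{equation}
In particular, $\eps|\eta|$ is integrable in $s$. The projection inequality gives
\begin{equation}
\ip{v+\Psi}{v-u}\le0\quad\text{whenever } z+\gamma u\in\Omega. \label{proj}
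\end{equation}

In this subsection $g$ abbreviates $g(z)$, and $G$ is the matrix with columns $\nabla g_k(z)$. Define the penalty multiplier and the gradient error by
\[
\ell=2\eps g^+,\qquad \xi=\Psi-\Phi(z),
\]
so that $\Psi=F(z)+\delta z+G\ell+\xi$. We first bound $\ell$ linearly in terms of $\xi$.

\begin{lemma}\label{mult}
There are $C$ and $s_*$ such that, for all $s\ge s_0\ge s_*$,
\[
|\ell(s)|+|v(s)|\le C\Big(1+|\ell(s_0)|+\sup_{[s_0,s]}|\xi|\Big).
\]
\end{lemma}

\begin{proof}
Put $r=\min\{1+|\xi|,1/\gamma\}$, $u=r(\bar x-z)$ and $\psi=\Psi-G\ell$. Then $z+\gamma u\in\Omega$, $|\psi+u|\le C(1+|\xi|)$ and $|v-u|\le C/\gamma$. Therefore
\[
-\ip{v+\psi}{v-u}=-|v-u|^2-\ip{\psi+u}{v-u}
\le\min\{|\psi+u|^2,\;C|\psi+u|/\gamma\}\le Cr(1+|\xi|).
\]
By convexity, $\ip{G\ell}{\bar x-z}\le\ip{\ell}{g(\bar x)-g}\le-c_2|\ell|$. Hence \eqref{proj} gives
\[
\ip{G\ell}{v}\le r\big(-c_2|\ell|+C(1+|\xi|)\big).
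\]
Moreover, $\frac12(|\ell|^2)'=(\eps'/\eps)|\ell|^2+2\eps\ip{G\ell}{z'}$. Where $\ell\ne0$, it follows that
\[
|\ell|'\le\frac{\eps'}{\eps}|\ell|+2\eps r\Big(-c_2+C\frac{1+|\xi|}{|\ell|}\Big)+C\eps|\eta|.
\]
The first term is $o(\eps)$ because $|\ell|\le C\eps$, and $r\ge\min\{1,1/\Gamma\}$. So there is $C_1$ such that, for large $s$, we have $|\ell|'\le C\eps|\eta|$ whenever $|\ell|\ge C_1(1+|\xi|)$. Integrate from the last time at which $|\ell|\le C_1(1+|\xi|)$, or from $s_0$ if there is no such time. This bounds $\ell$. Finally, $|v|\le|\Psi|\le C(1+|\ell|+|\xi|)$.
\end{proof}

The next lemma is the main step of the analysis.

\begin{lemma}\label{key}
If \eqref{C1} and \eqref{C2} hold and $\xi=o(\delta)$, then $x\to x^*$ and $\dist(x,Q)=O(1/\eps)$.
\end{lemma}

\begin{proof}
By Lemma \ref{mult}, $\ell$ and $v$ are bounded. Then \eqref{eb} and \eqref{chi} show that $\dist(z,Q)$ and $\dist(x,Q)$ are $O(1/\eps)$.

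Fix $\theta\in(0,1)$ and set
\[
h=\theta\delta,\qquad \kappa=\max\{\gamma,h\}.
\]
The function $\kappa$ is locally Lipschitz and bounded uniformly in $\theta$. By Assumption \ref{A5}, \eqref{C2} and $\xi=o(\delta)$, for all large $s$,
\begin{equation}
|\xi|\le h,\qquad |\delta'|\le h,\qquad 1/\eps\le h,\qquad |h'|,\ |\kappa'|,\ |\eps'|/\eps\le\tfrac12. \label{small}
\end{equation}
The estimates below hold for large $s$. How large may depend on $\theta$, but the constants do not.

\emph{Step 1: A filtered multiplier.} Let $h\lambda'=\ell-\lambda$ with $\lambda(0)=0$. Then $\lambda\ge0$ and $|\lambda|\le\sup|\ell|$. Put
\[
\Delta=\ell-\lambda,\qquad S=\frac1h\Big(\ip{\lambda}{g^-}+\frac{|\Delta|^2}{4\eps}\Big)\ge0.
\]
Since $\ip{\ell}{g^-}=\ip{\ell}{(g^-)'}=0$ and $\ell'=2\eps(g^+)'+(\eps'/\eps)\ell$, differentiation gives
\[
(hS)'=\ip{\Delta}{g'}-S-\frac{|\Delta|^2}{4\eps h}+\frac{\eps'}{4\eps^2}\ip{\Delta}{2\ell-\Delta}.
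\]
The last term is at most $C|\Delta|/\eps\le|\Delta|^2/(4\eps h)+Ch/\eps$. Dividing by $h$ and using \eqref{small}, we obtain
\begin{equation}
S'\le\ip{\lambda'}{g'}-\frac{S}{2h}+Ch. \label{Sd}
\end{equation}

\emph{Step 2: A gap function.} Define
\[
\Lambda=F(z)+\delta z+G\lambda,\qquad u=\frac{\Pj_\Omega[z-\kappa\Lambda]-z}{\kappa},\qquad \nu=-\Lambda-u.
\]
These vectors are bounded, since $|u|\le|\Lambda|$. The vector $\nu$ is an outer normal to $\Omega$ at $z+\kappa u$, so $\ip{\nu}{u}\ge0$. Let
\[
H=\tfrac12|u|^2+\ip{\nu}{u}=\tfrac12|\Lambda|^2-\frac{1}{2\kappa^2}\dist^2(z-\kappa\Lambda,\Omega).
\]
Differentiating the second expression gives
\begin{equation}
H'=-\ip{u}{\Lambda'}-\frac1\kappa\ip{\nu}{z'}-\frac{\kappa'}{\kappa}\ip{\nu}{u}. \label{Hd}
\end{equation}
Here $\Lambda'=A+\delta z'+\delta'z+G\lambda'$, where $A=(F(z))'+\sum_k\lambda_k(\nabla g_k(z))'$.

The maps $F$ and $\nabla g_k$ are Lipschitz and monotone on $\Omega$. Hence $|A|\le C|z'|\le C(1+|\eta|)$ and $\ip{A}{z'}\ge0$. It follows that $-\ip{v}{A}\le\min\{|\eta|,|v|\}|A|\le C|\eta|$. Writing $u=v-(v-u)$, we get
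\begin{equation}
-\ip{u}{A+\delta z'+\delta'z}\le-\delta|u|^2+C|v-u|+C|\eta|+Ch. \label{part1}
\end{equation}

For the remaining part of $\Lambda'$, note that $hG\lambda'=\Psi-\Lambda-\xi$ and $g'=G^Tz'$. Thus
\[
-\ip{u}{G\lambda'}=\frac1h\ip{v-u}{\Psi-\Lambda-\xi}-\ip{\lambda'}{g'}+\ip{\eta}{G\lambda'}.
\]
Since $\gamma\le\kappa$, we have $z+\gamma u\in\Omega$. Then \eqref{proj} and $-\Lambda=u+\nu$ give
\[
\ip{v-u}{\Psi-\Lambda}\le-|v-u|^2+\ip{\nu}{v-u}.
\]
We also have $h^{-1}\ip{\nu}{v-u}\le\kappa^{-1}\ip{\nu}{v-u}$. Indeed, this is an equality if $\kappa=h$. If $\kappa=\gamma>h$, then $z+\kappa v\in\Omega$, so $\ip{\nu}{v-u}\le0$. With \eqref{small}, we conclude that
\begin{equation}
-\ip{u}{G\lambda'}\le-\frac{|v-u|^2}{h}+\frac1\kappa\ip{\nu}{v-u}+|v-u|-\ip{\lambda'}{g'}+C\eps|\eta|. \label{part2}
\end{equation}

Let $W=H+S$. Insert \eqref{part1} and \eqref{part2} into \eqref{Hd}, and add \eqref{Sd}. The terms $\ip{\nu}{v}/\kappa$ and $\ip{\lambda'}{g'}$ cancel. Young's inequality and $1/\kappa\le\eps$ then give
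\begin{equation}
W'\le-D+Ch+C\eps|\eta|,\qquad
D:=\delta|u|^2+\frac{\ip{\nu}{u}}{2\kappa}+\frac{|v-u|^2+S}{2h}. \label{Wd}
\end{equation}
For large $s$ we have $D\ge\delta W$. By Lemma \ref{comp}, $\limsup W\le C\theta$.

\emph{Step 3: Accumulation points.} Let $y\in Q$. Normality of $\nu$ gives $\ip{u+\Lambda}{z-y}\le\kappa\ip{\nu}{u}$. Convexity gives $\ip{G\lambda}{z-y}\ge\ip{\lambda}{g-g(y)}\ge-hS$. Therefore
\begin{equation}
\ip{u+F(z)+\delta z}{z-y}\le\kappa\ip{\nu}{u}+hS. \label{gap}
\end{equation}
By Step 2, $\limsup\ip{F(z)}{z-y}\le C\sqrt\theta$. The left side does not depend on $\theta$, so it is nonpositive. Since $\dist(z,Q)\to0$, every accumulation point of $z$ lies in $\mathcal S$. By \eqref{least}, $\ip{x^*}{z-x^*}\ge-\theta$ for large $s$.

\emph{Step 4: The limit.} Let $U=\frac12|z-x^*|^2$. By monotonicity and $x^*\in\mathcal S$,
\[
\ip{F(z)}{z-x^*}\ge\ip{F(x^*)}{z-x^*}\ge-C\dist(z,Q)\ge-Ch.
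\]
Using \eqref{zdyn}, \eqref{gap} with $y=x^*$, and Step 3, we obtain
\begin{align*}
U'&\le-2\delta U+\kappa\ip{\nu}{u}+hS+C|v-u|+Ch+C|\eta|\\
&\le-2\delta U+C_2D+Ch+C|\eta|,
\end{align*}
where $C_2$ is independent of $\theta$. By \eqref{Wd}, the function $V=U+(C_2+1)W$ satisfies
\[
V'\le-c\delta V+C\theta\delta+C\eps|\eta|.
\]
Lemma \ref{comp} gives $\limsup U\le C\theta$. Since $\theta$ is arbitrary and $\chi\to0$, we have $x\to x^*$.
\end{proof}

\begin{remark}
The variables $\ell$ and $\lambda$ occur only in the analysis. The players do not store or transmit multipliers.
\end{remark}

\subsection{Full-Decision Information Algorithm}

The full-decision algorithm of \cite{SH} is
\begin{equation}
\dot x_i=\varsigma\big(\Pj_{\Omega_i}[x_i-\gamma(\nabla_{x_i}f_i(x)+\eps\nabla_{x_i}P(x)+\delta x_i)]-x_i\big). \label{full}
\end{equation}
Its right side is locally Lipschitz in the state and has linear growth, because $\Omega$ is bounded. Hence a state prescribed at any time determines a unique solution on all of $[0,\infty)$. The same is true of \eqref{partial} below.

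\begin{theorem}\label{T1}
Let Assumption \ref{A5} hold.

(a) If \eqref{C1} and \eqref{C2} hold, then in every game satisfying Assumptions \ref{A1}--\ref{A3}, every solution of \eqref{full} converges to $x^*$, and $\dist(x,Q)=O(1/\eps)$.

(b) Suppose that $\delta\eps$ is eventually monotone. If \eqref{C1} or \eqref{C2} fails, then in some such game a solution of \eqref{full} does not converge to $x^*$.
\end{theorem}

\begin{proof}
Take $\Psi=\Phi(x)$ in \eqref{inexact}. The maps $F$ and $\nabla P$ are Lipschitz on bounded sets, so $|\xi|\le C\eps|\chi|=o(\delta)$ by \eqref{chi}. Lemma \ref{key} gives (a). Part (b) is proved in Sections \ref{E1} and \ref{E2}.
\end{proof}

\subsection{Partial-Decision Information Algorithm}

Now player $i$ keeps an estimate $y_{ij}$ of $x_j$, with $y_{ii}=x_i$ and $y_i=[y_{ij}]_{j\in\mathcal V}$. The distributed algorithm of \cite{SH} is
\begin{equation}
\begin{aligned}
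\dot x_i&=\varsigma\big(\Pj_{\Omega_i}[x_i-\gamma(\nabla_{x_i}f_i(y_i)+\eps\nabla_{x_i}P(y_i)+\delta x_i)]-x_i\big),\\
\dot y_{ij}&=-w\textstyle\sum_{k}a_{ik}(y_{ij}-y_{kj}),\qquad j\ne i.
\end{aligned}\label{partial}
\end{equation}
Put
\[
\mu=\varsigma\gamma/w,\qquad \rho=\mu\eps.
\]
Since $ds=\mu\,d\tau$, the quantity $\mu$ is the time scale of the estimation lag. The penalty amplifies the lag to $\rho$, and \eqref{C3} says that $\rho=o(\delta)$. The following assumption is used only for necessity.

\begin{assumption}\label{A6}
The functions $\delta\eps$, $\rho$ and $\rho/\delta$ are eventually monotone, and $|\dot\mu|/\mu+|\dot\eps|/\eps=o(w)$.
\end{assumption}

We can now state the main result.

\begin{theorem}\label{T2}
Let Assumption \ref{A5} hold.

(a) If \eqref{C1}--\eqref{C3} hold, then for every game and graph satisfying Assumptions \ref{A1}--\ref{A4}, every solution of \eqref{partial} satisfies
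\[
x\to x^*,\qquad \dist(x,Q)=O(1/\eps),\qquad |y_i-x|=o(\delta/\eps).
\]

(b) Suppose that Assumption \ref{A6} holds and one of \eqref{C1}--\eqref{C3} fails. Then in some such game a solution of \eqref{partial} has $x\not\to x^*$. The game can be chosen with at most three players, $C^2$ costs, $F$ monotone on $\R^m$, boxes $\Omega_i$, affine $g$, and a fixed complete graph with unit weights.
\end{theorem}

\begin{proof}
Part (b) is proved in Section \ref{S5}. For (a), note that $x$ solves \eqref{inexact} with
\[
\Psi=[\nabla_{x_i}f_i(y_i)+\eps\nabla_{x_i}P(y_i)+\delta x_i]_{i\in\mathcal V},
\]
so $x$ is bounded. The estimates of $x_j$ stay in any ball that contains their initial values and the trajectory of $x_j$. Let $e$ collect the errors $y_{ij}-x_j$. Local Lipschitz continuity gives
\begin{equation}
|\xi|\le C\eps(|e|+|\chi|). \label{xi}
\end{equation}

For each $j$, the errors solve the system of Lemma \ref{cons} with the input $-\dot x_j$, and $|x'|\le|v|+2|\chi'|$. By \eqref{C3}, $\mu\to0$, and hence $\tau\to\infty$. Choose $s_0\ge s_*$ so large that, for $s\ge s_0$,
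\[
\delta\le1,\qquad \frac{d}{d\tau}\log\frac\eps\delta=\mu\Big(\frac{\eps'}{\eps}-\frac{\delta'}{\delta}\Big)\le c_1.
\]
Let $b=\eps|e|/\delta$ and $K(s,\sigma)=\exp(-c_1(\tau(s)-\tau(\sigma)))$. Variation of constants gives
\begin{equation}
b(s)\le\phi(s)+C\int_{s_0}^sK(s,\sigma)\frac{\rho(\sigma)}{\delta(\sigma)}|v(\sigma)|\,d\tau(\sigma), \label{conv}
\end{equation}
where
\[
\phi(s)=CK(s,s_0)b(s_0)+C\int_{s_0}^sK(s,\sigma)\frac{\eps(\sigma)}{\delta(\sigma)}|\chi'(\sigma)|\,d\sigma .
\]
By \eqref{chi} and dominated convergence, $\phi$ is bounded and tends to zero.

Let $\bar b(s)=\sup_{[s_0,s]}b$. Lemma \ref{mult}, \eqref{chi}, \eqref{xi} and \eqref{conv} give
\[
\bar b(s)\le\sup\phi+C\Big(\sup_{[s_0,\infty)}\frac\rho\delta\Big)\big(1+|\ell(s_0)|+\bar b(s)\big),
\]
with $C$ independent of $s_0$. By \eqref{C3}, we may take $s_0$ so large that the coefficient of $\bar b(s)$ on the right is at most $1/2$. Then $b$ is bounded, and so are $\xi$ and $v$. Using \eqref{conv} and \eqref{C3} again, we get $b\to0$. Thus $|e|=o(\delta/\eps)$ and $\xi=o(\delta)$, and Lemma \ref{key} applies.
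\end{proof}

\begin{remark}
Parts (a) of Theorems \ref{T1} and \ref{T2} contain Theorems 1 and 2 of \cite{SH}. Those theorems use a function $r$, called $r_1$ or $u_1$ there, with $0<r\le2\gamma\delta-c\gamma^2\eps^2$. They require $\delta\to0$ and
\[
\int r\varsigma\,dt=\infty,\qquad \frac{|\dot\delta|+|\dot\eps|}{\delta r\varsigma}\to0,\qquad \delta^2\eps\to\infty.
\]
Hence $\gamma=O(\delta/\eps^2)$ and $|\delta'|+|\eps'|=o(\delta^2)$. Assumption \ref{A5}, \eqref{C1} and \eqref{C2} follow. Their condition on the consensus gain implies $w\ge c\varsigma\eps^2$. Then $\rho/\delta=O(\eps^{-3})$, which gives \eqref{C3}.
\end{remark}

\subsection{Power-Law Parameters}

\begin{proposition}\label{power}
Let $\varsigma,\gamma,\delta,\eps,w$ be arbitrary positive multiples of
\[
(1+t)^{p_\varsigma},\quad(1+t)^{-p_\gamma},\quad(1+t)^{-p_\delta},\quad(1+t)^{p_\eps},\quad(1+t)^{p_w},
\]
where $p_\gamma\ge0$, $p_\delta,p_\eps>0$ and $p_w>-1$. Put $a=p_\gamma-p_\varsigma$. All solutions of \eqref{partial} have $x\to x^*$, for all games and graphs satisfying Assumptions \ref{A1}--\ref{A4}, if and only if
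\[
a+p_\delta\le1,\qquad p_\eps>p_\delta,\qquad a+p_w>p_\delta+p_\eps.
\]
For \eqref{full}, the first two inequalities are necessary and sufficient.
\end{proposition}

\begin{proof}
The three inequalities are \eqref{C1}--\eqref{C3}. If the first fails, Section \ref{E1} applies, since it uses only $\gamma\delta\to0$. Otherwise $a<1$. All logarithmic derivatives in $t$ are $O(1/t)$, which is both $o(\varsigma\gamma)$ and $o(w)$. So Assumptions \ref{A5} and \ref{A6} hold, and Theorems \ref{T1} and \ref{T2} apply.
\end{proof}

\begin{remark}
Take $\delta=(1+t)^{-1/4}$ and $\eps=(1+t)^{1/3}$. One admissible choice is $\varsigma=\gamma=1$ and $w=(1+t)^{2/3}$. Another is $\gamma=w=1$ and $\varsigma=(1+t)^{-3/4}$. Both work in every game without tuning, and neither is allowed by \eqref{old}. The first simulation in \cite{SH} has $a=-2.1$, $p_\delta=0.5$, $p_\eps=1.2$ and $p_w=9$. With the other exponents fixed, the exact requirement is $p_w>3.8$.
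\end{remark}

\section{Examples Showing Necessity}\label{S5}

All graphs in this section are complete with unit weights. Since solutions extend backwards to $t=0$, we may prescribe the state at a late time.

\subsection{Insufficient Regularization}\label{E1}

Suppose that \eqref{C1} fails. Take two players with $f_i=0$, $\Omega_i=[-1,1]$ and $g\equiv-1$, so that $x^*=0$. Once $\gamma\delta\le1$, both algorithms reduce on $\Omega$ to $\dot x=-\varsigma\gamma\delta x$. A solution that is then in $\Omega\setminus\{0\}$ has a nonzero limit.

\subsection{Insufficient Penalization}\label{E2}

Suppose that \eqref{C1} holds and \eqref{C2} fails. Being eventually monotone, $\delta\eps$ is bounded. Take
\[
f_1=x_1(x_2-1),\qquad f_2=-x_1x_2,\qquad g=x_1,\qquad \Omega_i=[-1-2\Gamma,1+2\Gamma].
\]
The map $F=(x_2-1,-x_1)$ is monotone. The origin is a variational equilibrium, so $x^*=0$. The players use the gradients
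\[
\Psi_1=y_{12}-1+2\eps x_1^++\delta x_1,\qquad \Psi_2=-y_{21}+\delta x_2,
\]
where $y_{12}=x_2$ and $y_{21}=x_1$ in the case of \eqref{full}.

Assume that $x\to0$. For \eqref{partial}, Assumption \ref{A6} and $\eps\to\infty$ give $\tau\to\infty$, so $y_{12},y_{21}\to0$ as well. If $s$ is large and $x_1\le1/(4\eps)$, then $-\Psi_1\in[1/3,2]$. The first projection is then inactive, and $(x_1-1/(4\eps))'\ge1/4$. Hence $\eps x_1\ge1/4$ eventually. For \eqref{partial},
\[
\frac{d}{d\tau}(\eps y_{21})=\eps x_1-(1+o(1))\,\eps y_{21}.
\]
So $\eps y_{21}\ge1/5$ eventually, for both algorithms. The second projection is eventually inactive, and therefore
\[
x_2'=y_{21}-\delta x_2\ge\delta\Big(\frac{1}{5\delta\eps}-x_2\Big)\ge c\delta
\]
for large $s$. By \eqref{C1}, this contradicts $x_2\to0$. Theorem \ref{T1}(b) is proved.

\begin{remark}
In this game, the zero of $\Phi$ is $(\delta,1)/(1+2\delta\eps+\delta^2)$. Thus \eqref{C2} is needed even for the regularized penalized solutions to approach $x^*$. A hypothesis linking the two parameters is therefore also needed in Proposition 4 of the preprint \cite{QS}, which is stated without one.
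\end{remark}

\subsection{Insufficient Communication}\label{E3}

Suppose that \eqref{C2} holds and \eqref{C3} fails. By Assumption \ref{A6}, there is $c_0>0$ with $\rho\ge c_0\delta$ eventually. The same assumption gives
\begin{equation}
\mu'\to0,\qquad \mu\eps'/\eps\to0. \label{slow}
\end{equation}
In the game below, two players rotate together in a plane and are penalized for disagreeing. Each sees a delayed copy of the other, so the penalty acts as friction. A third player switches on extra friction along directions in which the pair is moving towards the origin. We will show that this outweighs the regularization.

\emph{The game.} Identify $\R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$ and the real inner product. Put
\[
\omega_j=\exp(\mathrm i\pi j/4)\ \ (j\in\mathbb Z_8),\qquad \beta=10^{-4},\qquad k=\frac{500}{\beta c_0},\qquad R=3+4\Gamma.
\]
The actions are $x_1,x_2\in[-R,R]^2$ and $x_3=(b,d)\in[-R,R]^8\times[0,1]$. With the convex $C^2$ function $\varphi(\zeta)=\frac13((|\zeta|-\frac32)^+)^3$, let
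\begin{align*}
f_1&=\varphi(x_1)+\ip{x_1}{-\mathrm ix_2+\textstyle\sum_jb_j\omega_{j+1}},\\
f_2&=\varphi(x_2)+\ip{x_2}{-\mathrm ix_1+\textstyle\sum_jb_j\omega_{j+1}},\\
f_3&=\textstyle\sum_jb_j\big(1.8-\ip{\omega_{j+1}}{x_1+x_2}\big)+100d.
\end{align*}
The components of $g$ are
\begin{align*}
&\sqrt{k/2}\,\big(\ip{\omega_j}{x_1-x_2}-d\big)&&(j\text{ even}),\\
&\sqrt{k\beta/2}\,\big(b_j\pm\ip{\omega_j}{x_1-x_2}\big)&&(\text{all }j,\text{ both signs}),\\
&\sqrt{k\beta}\,(-b_j-d)&&(\text{all }j).
\end{align*}
The map $F$ is the gradient of a convex function plus a skew-symmetric linear map, so it is monotone. The point $x_1=x_2=0$, $b_j=-1/2$, $d=1$ satisfies all shared constraints strictly. On $Q$ we have $b_j\ge-d$ and $d\ge0$, so $\ip{F(0)}{x}=1.8\sum_jb_j+100d\ge0$. As $0\in Q$, it follows that $x^*=0$.

\emph{A symmetric solution.} We look for a solution with $x_1=x_2=\zeta+e$, where all estimates of these two actions equal $\zeta$. Both estimates of $b$ equal $\hat b$, while $d$ and its estimates are zero. Write $e_j=\ip{\omega_j}{e}$ and
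\[
(\hat b_j+e_j)^+-(\hat b_j-e_j)^+=\sigma_je_j.
\]
We can take $\sigma_j\in[0,2]$, with $\sigma_j=0$ if $\hat b_j\le-|e_j|$ and $\sigma_j\ge1$ if $\hat b_j>0$.

Players 1 and 2 both compute the penalty gradient $ke+k\beta\sum_j\sigma_je_j\omega_j$. Player 3 computes $\partial_{b_j}P=2k\beta b_j$ and $\partial_dP=-2k\beta\sum_jb_j^-$. Define
\begin{gather*}
M=k\eps+\frac1\mu,\qquad q=\frac{1}{1+k\rho},\qquad E=Me,\qquad B=k\beta\eps b,\qquad \hat B=k\beta\eps\hat b,\\
Z=\mathrm i\zeta-\nabla\varphi(\zeta),\qquad l_j=\ip{\omega_{j+1}}{\zeta}-0.9,\qquad
X=(1-q)\beta\textstyle\sum_j\sigma_j\ip{\omega_j}{E}\omega_j.
\end{gather*}
As long as the projections for $x_1,x_2,b$ are inactive and the projection for $d$ returns zero, \eqref{partial} becomes
\begin{equation}
\zeta'=qE,\qquad e'=Z-E-X+r,\qquad b_j'=2(l_j-B_j)-\delta b_j,\qquad \mu\hat b'=b-\hat b, \label{red}
\end{equation}
where $r=\nabla\varphi(\zeta)-\nabla\varphi(\zeta+e)-\sum_j\hat b_j\omega_{j+1}-\delta(\zeta+e)$.

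Consider the region
\begin{equation}
1\le|\zeta|\le2,\qquad |E-Z|\le0.01,\qquad |B_j-l_j|\le0.005,\qquad |\hat B_j-l_j|\le0.01. \label{region}
\end{equation}
The following estimates are uniform on this region for large $s$. We have $|E|,|B_j|,|\hat B_j|\le3$, and hence $|X|\le48\beta<0.005$. By \eqref{C2}, the vectors $e,b,\hat b$ are $O(1/\eps)=o(\delta)$, so $|r|\le3\delta$. The velocities $\zeta'+e'$ and $b_j'$ have norm at most $4$, so the choice of $R$ makes their projections inactive. The gradient for $d$ is $100-2\sum_jB_j^->0$, so its projection returns zero. Thus a solution of \eqref{red} that stays in \eqref{region} gives a solution of \eqref{partial}.

Start \eqref{red} at a large time $s_0$, with $\zeta=3/2$, $E=Z$ and $B_j=\hat B_j=l_j$. We show that the solution never reaches the boundary of \eqref{region}.

\emph{The last three inequalities stay strict.} By Assumption \ref{A5} and \eqref{slow},
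\[
|M'|/M^2\le|\eps'|/(k\eps^2)+|\mu'|\to0.
\]
Also, $Z'$ and $l_j'$ are bounded, and $\mu|l_j'|\le|e|\to0$. Hence \eqref{red} and \eqref{slow} give
\begin{align*}
M^{-1}(E-Z)'&=-(E-Z)-X+o(1),\\
(2k\beta\eps)^{-1}(B_j-l_j)'&=-(B_j-l_j)+o(1),\\
\mu(\hat B_j-l_j)'&=-(\hat B_j-l_j)+(B_j-l_j)+o(1).
\end{align*}
If one of these errors attained its bound in \eqref{region}, its norm would have a negative derivative at that time. So the first contact with the boundary can only occur at $|\zeta|=1$ or $|\zeta|=2$.

\emph{The amplitude stays between $1$ and $2$.} Let $L=\frac12|\zeta|^2+q\ip{\zeta}{e}$. By \eqref{red},
\begin{equation}
L'=qJ+q'\ip{\zeta}{e},\qquad
J=-\ip{\zeta}{\nabla\varphi(\zeta)}-\ip{\zeta}{X}+\ip{\zeta}{r}+\frac{q|E|^2}{M}. \label{energy}
\end{equation}
If $1.9\le|\zeta|\le2$, then $J\le-0.3+0.01+o(1)<0$.

Now let $1\le|\zeta|\le1.1$, so that $Z=\mathrm i\zeta$. If $\sigma_j\ne0$, then $\hat B_j\ge-\beta|E|\ge-3\beta$, and hence $\ip{\omega_{j+1}}{\zeta}\ge0.88$. Thus $\zeta=|\zeta|\omega_j\exp(\mathrm i(\pi/4+\alpha))$ with $\cos\alpha\ge0.8$ and $|\sin\alpha|\le0.6$. It follows that
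\[
\ip{\omega_j}{\zeta}>0.14,\qquad \ip{\omega_j}{\mathrm i\zeta}<-0.14,\qquad -\ip{\omega_j}{E}\ip{\omega_j}{\zeta}>\tfrac1{60}.
\]
So every term of $-\ip{\zeta}{X}$ is nonnegative. Moreover, some $j$ satisfies $\ip{\omega_{j+1}}{\zeta}\ge\cos(\pi/8)>0.92$. For this $j$ we have $\hat B_j>0$, and so $\sigma_j\ge1$. Finally, for large $s$,
\[
1-q=\frac{k\rho}{1+k\rho}\ge\frac{kc_0\delta}{1+kc_0\delta}\ge\frac{kc_0\delta}{2}.
\]
Therefore
\[
J\ge\frac{(1-q)\beta}{60}-4\delta\ge\Big(\frac{500}{120}-4\Big)\delta>0.
\]

The function $q$ is eventually monotone with values in $(0,1)$, so $\int_{s_0}^\infty|q'|\le1$. The integral of $q'\ip{\zeta}{e}$ over any time interval spent in \eqref{region} is therefore $o(1)$ as $s_0\to\infty$. The same is true of $L-\frac12|\zeta|^2$. By \eqref{energy}, $|\zeta|^2$ can decrease by at most $o(1)$ while $1\le|\zeta|\le1.1$, and can increase by at most $o(1)$ while $1.9\le|\zeta|\le2$. For large $s_0$, it follows that $|\zeta|$ reaches neither $1$ nor $2$.

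The solution thus stays in \eqref{region} forever. Hence $\liminf|x_1|\ge1$, whereas $x^*=0$. Together with Sections \ref{E1} and \ref{E2}, this proves Theorem \ref{T2}(b).

\section{Conclusions}

For regular parameters with a bounded step size, the distributed regularized penalty method finds the least-norm variational equilibrium of every game in our class exactly when \eqref{C1}--\eqref{C3} hold. None of these conditions depends on the game, the graph or the initial state. Our analysis does not cover unbounded strategy sets, unbounded step sizes or rapidly varying regularization and penalty weights. It gives rates for feasibility and estimation, but not for the distance to $x^*$.

\end{document}
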